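# Closed 2-monotone extensions of random set independence: possible to have, impossible to decide

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief functions can be combined under independence without leaving their class, and one would like the same to hold for a larger class of 2-monotone lower probabilities. The product of Möbius inverses, proposed for this purpose, is not always coherent. This paper asks what a replacement must look like. We consider classes of 2-monotone lower probabilities on finite spaces that are closed under limits, multivalued mappings, and geometric and Dempster conditioning. Any two members must have a factorizing joint model in the class that agrees with random set independence on binary questions, conditional ones included. We first show that one negative Möbius mass, however small, forces such a class to contain a particular three-point pari-mutuel model. We then show that the class contains the normalized dimension functions of all subspace arrangements over exactly one prime field, and that no algorithm enumerates its rational members. Thus the minimal such classes beyond belief functions are indexed by zero and the primes, and belief functions form the largest such class with decidable membership.

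*Keywords:* factorization, belief functions, Möbius inverse, polymatroids, undecidability

## 1. Introduction

A class of uncertainty models is useful in multivariate problems only if it contains independent combinations of its own members. It should also be possible to tell which models belong to it. Belief functions meet both requirements, by means of random set independence [5], but they leave out many probability intervals and pari-mutuel models.

These models are 2-monotone, which led Destercke [8] to ask whether independence can preserve 2-monotonicity. He showed that strong and epistemic independence do not, and proposed to multiply Möbius inverses even when some masses are negative. He left open the meaning of such masses. His Proposition 3, which asserts that this product is 2-monotone, is incorrect (Example 1 below). Möbius products and their limitations had also been studied in [7, 9, 10].

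The question therefore remains: how far can random set independence be extended, if both the class of models and the product may be chosen freely? Under the conditions of Section 2 (closure under conditioning, mappings and limits, and agreement with random set independence on binary questions), we find a dichotomy. Either the class consists of belief functions, or it contains all subspace models of one characteristic and has an undecidable membership problem.

The closest results come from matroid theory. Las Vergnas [15] found two matroids without a tensor product. Bérczi et al. [1] extended this obstruction to submodular products, and showed that products exist when one factor is a coverage function. Padró [18] and Bérczi et al. [2] showed that products with the uniform matroid $U_{2,3}$ yield extensions imitating the intersection of subspaces. In [2], such products characterize the matroids representable over skew fields of a given characteristic. Kühne and Yashfe [14] proved that approximate representability by subspaces is undecidable.

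These works take $U_{2,3}$, or a class of linear objects, as given. Here $U_{2,3}$ is produced from an arbitrary negative mass, all subspace models of one characteristic are produced from it, and undecidability holds for every class so obtained.

Section 2 gives the definitions and the main theorem. Sections 3 and 4 examine two candidate products, based on Möbius inverses and on subspaces. The proof then has two parts: Section 5 amplifies a negative mass, and Section 6 derives the characteristic and the undecidability. Section 7 shows the effect of the characteristic on a small inference.

## 2. Preliminaries

### 2.1. Models, Möbius inverse and minors

It is convenient to work with unnormalized upper probabilities. A *model* on a finite space $\mathcal X$ is a non-decreasing submodular function $f:2^{\mathcal X}\to\mathbb R$ with $f(\emptyset)=0$. Its conjugate and its Möbius inverse are defined by
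$$\underline f(A)=f(\mathcal X)-f(\mathcal X\setminus A)=\sum_{E\subseteq A}m_f(E).$$
The 2-monotone lower probabilities are exactly the functions $\underline f$ with $f(\mathcal X)=1$. We identify a class of lower probabilities with the class of all non-negative multiples of the corresponding models. A *belief model* is one with $m_f\ge0$. In any model, sets of at most two points have non-negative mass [4].

We omit the braces of small sets, and write
$$f(A\mid C)=f(A\cup C)-f(C),\qquad \Delta_f(A;B\mid C)=f(A\mid C)-f(A\mid B\cup C),$$
dropping $C$ when it is empty. The quantity $f(A\mid C)$ is non-increasing in $C$. The *overlap* $\Delta_f(A;B\mid C)$ is the total mass of the sets that meet $A$ and $B$ and miss $C$. It is non-negative, symmetric and non-decreasing in $A$ and $B$, and
$$\Delta_f(A;B\cup B'\mid C)=\Delta_f(A;B\mid C)+\Delta_f(A;B'\mid B\cup C).\tag{1}$$

**Definition 1 (Minor).** Given an event $C$ and a finite family of events $(A_z)_{z\in\mathcal Z}$, possibly overlapping, the model $S\mapsto f(\bigcup_{z\in S}A_z\mid C)$ on $\mathcal Z$ is a *minor* of $f$.

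A minor first discards the focal sets meeting $C$, which is geometric conditioning. It then transfers the mass of $E$ to $\{z:E\cap A_z\ne\emptyset\}$, which is a multivalued mapping. Mass sent to the empty set is discarded, as in Dempster conditioning. When we specify a minor without mentioning $C$, we mean $C=\emptyset$.

One model will play a special role:
$$U(A)=\min(|A|,2),\qquad A\subseteq\{a,b,c\}.$$
Its masses are $1$ on each pair and $-1$ on the whole space. Once normalized, it is the pari-mutuel model saying that none of three outcomes has probability above $1/2$.

### 2.2. Products

**Definition 2 (Product).** A *product* of models $f$ on $\mathcal X$ and $g$ on $\mathcal Y$ is a model $h$ on $\mathcal X\times\mathcal Y$ such that, for all events $A,B$,
$$h(A\times B)=f(A)g(B),\qquad \underline h(A\times B)=\underline f(A)\underline g(B).$$

All the independence notions studied in [8] have this factorization property. Write $C*D=(C\times\mathcal Y)\cup(\mathcal X\times D)$.

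**Proposition 1.** *Every product satisfies*
$$\Delta_h(C\times\mathcal Y;\mathcal X\times D\mid C\times D)=0,\tag{2}$$
$$h((C\times B)\cup(A\times D))=f(A)g(B)-f(A\mid C)g(B\mid D)\quad\text{if }C\subseteq A,\ D\subseteq B,\tag{3}$$
$$h(A\times B\mid C*D)=f(A\mid C)g(B\mid D).\tag{4}$$

*Proof.* Factorization of $\underline h$ gives $h(C*D)=f(C)g(\mathcal Y)+f(\mathcal X)g(D)-f(C)g(D)$, which is (2). Hence $\Delta_h(C\times B;A\times D\mid C\times D)=0$, which is (3).

For (4), we may assume $C\subseteq A$ and $D\subseteq B$. By (3) and submodularity,
$$h(A\times B\mid C*D)\le f(A\mid C)g(B\mid D),$$
$$h(A\times\mathcal Y\mid (C*D)\cup(A\times B))\le f(A\mid C)g(\mathcal Y\mid B).$$
The left sides add up to $h(A*D)-h(C*D)=f(A\mid C)g(\mathcal Y\mid D)$, and so do the right sides. Both inequalities are therefore equalities. ∎

**Remark 1.** For normalized models, products are exactly the 2-monotone outer approximations of the strong product that keep the marginals. Indeed, such an approximation has $h(A\times B)\ge f(A)g(B)$ and $h(A*B)\ge f(A)+g(B)-f(A)g(B)$, and submodularity forces equality in both.

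Conversely, extreme points of the marginal credal sets have the form $\mu(x_i)=f(x_i\mid x_1\dots x_{i-1})$ and $\nu(y_j)=g(y_j\mid y_1\dots y_{j-1})$. Adding the points of an event $E$ in lexicographic order and using (4) gives $h(E)\ge(\mu\otimes\nu)(E)$.

We now say what it means to extend random set independence. Events $A,A',C$ define a binary minor of $f$, and events $B,B',D$ define one of $g$. Binary models are belief models, so these two minors have a random set product. By Proposition 1, the corresponding $2\times2$ minor of $h$ agrees with that product except possibly on the two diagonals. Agreement there is the following condition.

**Definition 3 (Proper product).** A product is *proper* if, for all events,
$$\Delta_h(A\times B;A'\times B'\mid C*D)=\Delta_f(A;A'\mid C)\,\Delta_g(B;B'\mid D).\tag{5}$$

Equivalently, the lower probability of each such diagonal is the sum of those of its two points. On binary questions, a proper product thus asserts nothing beyond factorization.

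### 2.3. Theories and main result

**Definition 4 (Theory).** A *theory* is a class of models that is closed under non-negative scaling, minors and pointwise limits on each space, and in which any two members have a product belonging to the class. It is *proper* if this product can always be chosen proper.

Products need not be unique, associative, or given by a formula.

**Definition 5 (Subspace models).** Let $\mathbb F_p$ be the prime field of characteristic $p$, with $\mathbb F_0=\mathbb Q$. Subspaces $(W_x)_{x\in\mathcal X}$ of a finite-dimensional space over $\mathbb F_p$ define the model $A\mapsto\dim W_A$, where $W_A=\sum_{x\in A}W_x$. The class $\mathcal L_p$ consists of all limits of non-negative multiples of these models.

**Theorem 2.** *Let $\mathcal T$ be a proper theory having a member with a negative Möbius mass. Then:*

1. *$U\in\mathcal T$.*
2. *There is exactly one $p$, zero or prime, such that $\mathcal L_p\subseteq\mathcal T$.*
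3. *The rational-valued lower probabilities of $\mathcal T$, on spaces of arbitrary finite size, are not recursively enumerable.*
4. *No algorithm, given a finite space, rational assessments $\overline P(A_i)=u_i$ satisfiable in $\mathcal T$, and an event $B$, computes with error less than $1/12$ the largest value of $\overline P(B)$ among the members of $\mathcal T$ satisfying the assessments.*

*Statements 2–4 hold for every theory containing $U$, proper or not.*

The theorem combines Propositions 9, 13 and 14 below.

**Corollary 3.** *Belief functions form the largest proper theory with decidable membership. The minimal proper theories containing a non-belief model are exactly the classes $\mathcal L_p$, and no theory contains two of them.*

*Proof.* Proposition 5 below shows that belief models and the classes $\mathcal L_p$ are proper theories, and that $U\in\mathcal L_p$. Belief models are recognized by computing $m_f$, so the first claim follows from statement 3. The others follow from statement 2, applied also to the classes $\mathcal L_p$ themselves. ∎

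## 3. The case of Möbius independence

The Möbius product of $f$ and $g$ gives mass $m_f(A)m_g(B)$ to $A\times B$ and no mass to other sets. It need not be coherent.

**Example 1.** Take two copies of $U/2$. Any two focal sets intersect, so every focal set of the Möbius product meets the diagonal $\{aa,bb,cc\}$. The diagonal therefore has upper probability $1$. Each of its three points has upper probability $1/4$, so subadditivity fails.

A smaller negative mass need not cause failure at once. We show that it always leaves a trace on three points.

**Definition 6 (Collider).** A *collider* is a model $g$ on $\{a,b,c\}$ with $\Delta_g(a;b)=0<\Delta_g(a;b\mid c)$.

**Proposition 4.** *A theory containing a non-belief model contains a collider.*

*Proof.* Suppose that $\mathcal T$ contains no collider. Since $\mathcal T$ is closed under minors, in any member a zero overlap stays zero when the conditioning event is enlarged.

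We first show that every product $h\in\mathcal T$ is the Möbius product (compare the uniqueness result for belief functions in [9]). Take $u=(x,y)$, $v=(x',y')$ and $w=(x,y')$, with $x\ne x'$ and $y\ne y'$. Equation (2) gives $\Delta_h(u;v\mid w)=0$. Enlarging the conditioning event, we obtain
$$\sum_{\{u,v\}\subseteq E\subseteq F}m_h(E)=0\qquad\text{whenever }w\notin F.$$
By induction on $F$, no focal set contains $u$ and $v$ without $w$. All focal sets are therefore Cartesian products. Möbius inversion of $\underline h(A\times B)=\underline f(A)\underline g(B)$ in each coordinate gives $m_h(A\times B)=m_f(A)m_g(B)$.

Now choose a set $\mathcal X$ of least cardinality having negative mass in some $f\in\mathcal T$. It has at least three points, and by conditioning we may assume that it is the whole space. Write $\mathcal X=\mathcal Z\cup\{t\}$ with $t\notin\mathcal Z$, and put
$$r=m_f(\mathcal Z),\qquad s=r+m_f(\mathcal X).$$
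Since $s$ is the mass of $\mathcal Z$ in the restriction of $f$ to $\mathcal Z$, minimality gives $0\le s<r$.

The $n$th Möbius power of $f$ belongs to $\mathcal T$. Let $f_n$ be its minor defined by $A_z=\{(z,\dots,z)\}$ for $z\in\mathcal Z$ and $A_t=\mathcal X^n\setminus\mathcal Z^n$. A focal set $E_1\times\dots\times E_n$ meets all the $A_z$, $z\in\mathcal Z$, exactly when every $E_i$ contains $\mathcal Z$. It then misses $A_t$ exactly when every $E_i$ equals $\mathcal Z$. Thus
$$m_{f_n}(\mathcal Z)=r^n,\qquad m_{f_n}(\mathcal X)=s^n-r^n.$$

Finally, restrict the Möbius square of $f_n$ to the diagonal. This sends $E\times E'$ to $E\cap E'$, so $\mathcal Z$ receives the mass
$$r^{2n}+2r^n(s^n-r^n)=r^n(2s^n-r^n).$$
It is negative for large $n$, contradicting minimality. ∎

## 4. The case of subspace models

Theories with negative masses do exist. The construction is the usual tensor product of representations, used for matroids in [1, 15].

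**Proposition 5.** *Belief models form a proper theory. Each $\mathcal L_p$ is a proper theory containing all belief models and all coherent probability intervals, in particular $U$.*

*Proof.* Minors, limits and Möbius products preserve non-negative masses. For the Möbius product, factorization and (5) follow by summing masses.

A minor of a subspace model is represented by the images of the spaces $W_{A_z}$ in $W_{\mathcal X}/W_C$. Given two families $(W_x)$ and $(W'_y)$, attach $W_x\otimes W'_y$ to $(x,y)$. Then $A\times B$ spans $W_A\otimes W'_B$, and the quotient of $W_{\mathcal X}\otimes W'_{\mathcal Y}$ by the span of $C*D$ is $(W_{\mathcal X}/W_C)\otimes(W'_{\mathcal Y}/W'_D)$. This gives both factorizations. In that quotient, (5) follows from the subspace identity
$$(E\otimes F)\cap(E'\otimes F')=(E\cap E')\otimes(F\cap F').$$
These properties survive scaling and, after extracting convergent subsequences of products, limits.

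Direct sums show that $\mathcal L_p$ is closed under addition. A model with one focal set has a one-dimensional representation, so $\mathcal L_p$ contains all belief models. Coherent probability intervals $[l_x,u_x]$ have upper probability [6]
$$\sum_{x\in A}l_x+\min\Big(\sum_{x\in A}(u_x-l_x),\ 1-\sum_{x\in\mathcal X} l_x\Big).$$
It therefore suffices to represent $\min(\sum_{x\in A}n_x,r)$ for non-negative integers $n_x,r$. Assign $n_x$ vectors $(1,t,\dots,t^{r-1})$ to $x$, using distinct parameters $t$ throughout. For prime $p$, take the parameters in a finite extension of $\mathbb F_p$. Restricting scalars multiplies all dimensions by the same constant. ∎

## 5. Amplifying a negative mass

Throughout this section, $\mathcal T$ is a proper theory containing a collider. For a collider $g$, put
$$\alpha=\Delta_g(c;a),\qquad\beta=\Delta_g(c;b),\qquad\Lambda=\Delta_g(c;ab).$$
Then $\Lambda-\alpha-\beta=\Delta_g(a;b\mid c)=-m_g(abc)>0$. To reach $U$, we must remove the overlaps $\alpha,\beta$ and the masses on singletons.

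### 5.1. Making the overlaps small

**Lemma 6.** *For every $\eta>0$, $\mathcal T$ contains a collider with $\alpha+\beta\le\eta\Lambda$.*

*Proof.* Start from a collider $h_1=g$, and let $h_{n+1}\in\mathcal T$ be a proper product of $h_n$ and $g$. Put $Z_n=\{a,b\}^n$ and $c_n=(c,\dots,c)$. Since $h_n(Z_n)=\sum_{z\in Z_n}h_n(z)$, subadditivity shows that $h_n$ is additive on subsets of $Z_n$. For such subsets, define $\psi_n(E)=\Delta_{h_n}(c_n;E)$. By (5), $\psi_n(Z_n)=\Lambda^n$.

Write $h=h_{n+1}$ and $\mathcal X=\{a,b,c\}^n$, and let $E=(S\times a)\cup(T\times b)\subseteq Z_{n+1}$. Equations (1) and (5) give
$$\psi_{n+1}(E)=\beta\psi_n(T)+\Delta_h(S\times a;c_{n+1}\mid T\times b).$$
By (4), $h(S\times a\mid\mathcal X\times b)=h(S\times a)$, so $h(S\times a\mid T\times b)$ has the same value. Replacing $T$ by $\mathcal X$ can therefore only increase the last overlap. Using (5) and $\Delta_g(a;c\mid b)=\Lambda-\beta$, we get
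$$\psi_{n+1}(E)\le(\Lambda-\beta)\psi_n(S)+\beta\psi_n(T).$$

Let $\mu,\nu$ be the probabilities on $\{a,b\}$ with $\mu(a)=1-\beta/\Lambda$ and $\nu(a)=\alpha/\Lambda$. Since $\psi_1\le\Lambda\mu$, induction gives $\psi_n\le\Lambda^n\mu^{\otimes n}$. Exchanging $a$ and $b$ gives $\psi_n\le\Lambda^n\nu^{\otimes n}$.

Choose $t$ with $\nu(a)<t<\mu(a)$. Let $A_n\subseteq Z_n$ consist of the words in which $a$ has frequency below $t$, and let $B_n=Z_n\setminus A_n$. By the law of large numbers, $(\psi_n(A_n)+\psi_n(B_n))/\Lambda^n\to0$. For large $n$, the minor defined by $A_n,B_n,c_n$ is the required collider. ∎

### 5.2. Removing an overlap

In Lemma 6, $\Lambda$ may become negligible compared with the total mass, so we cannot simply take a limit. Instead we let these colliders act on other models.

**Lemma 7.** *Let $f\in\mathcal T$ be a model on $\mathcal X$, and let $S,T\subseteq\mathcal X$. There is $f'\in\mathcal T$ such that $d=f-f'$ is non-decreasing and*
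$$d(S)=d(T)=d(\mathcal X)=\Delta_f(S;T).$$

*Proof.* The models $k\in\mathcal T$ on $\mathcal X$ for which $f-k$ is non-decreasing form a compact set $\mathcal D$ containing $f$. On $\mathcal D$, the error
$$\varepsilon(k)=f(\mathcal X\mid S)-k(\mathcal X\mid S)+f(\mathcal X\mid T)-k(\mathcal X\mid T)$$
is a sum of two non-negative differences. Fix $M>0$, and let $k$ minimize $\Phi(k)=k(\mathcal X)+M\varepsilon(k)$ on $\mathcal D$.

Take $g$ from Lemma 6, scaled so that $g(c)=1$, and a proper product $h\in\mathcal T$ of $k$ and $g$. Define
$$K=(S\times a)\cup(T\times b),\qquad k'(A)=h(A\times c\mid K).$$
Since $k(A)-k'(A)=\Delta_h(A\times c;K)$ is non-decreasing, $k'\in\mathcal D$.

As $K\cup(S\times c)\subseteq S*b$, equation (4) gives $k'(\mathcal X\mid S)\ge(1-\beta)k(\mathcal X\mid S)$. Similarly, $k'(\mathcal X\mid T)\ge(1-\alpha)k(\mathcal X\mid T)$. Hence
$$\varepsilon(k')-\varepsilon(k)\le\eta\Lambda f(\mathcal X).$$
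On the other hand, (5) and $\Delta_g(ac;b)=\Lambda-\alpha$ give
$$h(K)=k(S)g(a)+k(T)g(b),$$
$$h(K\cup(S\times c))=k(S)g(ac)+k(T)g(b)-(\Lambda-\alpha)\Delta_k(S;T).$$
Therefore
$$k(\mathcal X)-k'(\mathcal X)\ge k(S)-k'(S)=\alpha k(S)+(\Lambda-\alpha)\Delta_k(S;T)\ge\Lambda\Delta_k(S;T).$$
From $\Phi(k')\ge\Phi(k)$ we obtain $\Delta_k(S;T)\le M\eta f(\mathcal X)$, the factor $\Lambda$ having cancelled. Since $\eta$ is arbitrary, $\Delta_k(S;T)=0$.

Also $M\varepsilon(k)\le\Phi(f)=f(\mathcal X)$. A limit point $f'$ of these minimizers as $M\to\infty$ thus has $\varepsilon(f')=0$ and $\Delta_{f'}(S;T)=0$. The first equality gives $d(S)=d(T)=d(S\cup T)=d(\mathcal X)$. The second identifies this value with $\Delta_f(S;T)$. ∎

**Corollary 8.** *Let $g\in\mathcal T$ be a model on $\{x,y,z\}$ with $\Delta_g(x;z)=0$. Lowering the mass of $\{x,y\}$ by $\Delta_g(x;y)$, and keeping all other masses, gives a member of $\mathcal T$.*

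*Proof.* Apply Lemma 7 with $S=x$ and $T=y$. Then $d=\Delta_g(x;y)$ on every set meeting $\{x,y\}$. Moreover, $0\le\Delta_{g-d}(x;z)=-d(z)$, so $d(z)=0$. ∎

### 5.3. Removing the precise part

The last step improves one parameter at the expense of the other two, and then alternates their roles, in the spirit of Moore and Shannon [17].

**Proposition 9.** *A proper theory containing a non-belief model contains $U$.*

*Proof.* Take a collider from Proposition 4, and apply Corollary 8 to the pairs $ac$ and $bc$. All three pairwise overlaps are now zero, so each pair has mass $-m(abc)>0$. After scaling, we obtain a model
$$U_s(A)=U(A)+\sum_{x\in A}s_x,\qquad s\in[0,\infty)^3.$$
Let $\Sigma=\{s\in[0,\infty)^3:U_s\in\mathcal T\}$. This set is non-empty, closed and invariant under permutations of the coordinates.

*Coordinates may be increased.* The restriction of $U_s$ to $\{a,b\}$ normalizes to a precise probability $(\tau,1-\tau)$ with $0<\tau<1$. Given normalized $f,g\in\mathcal T$ on $\mathcal X$, take a product of $f$ and $g$, and then a product with this probability. The minor defined by
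$$A_x=(x\times\mathcal X\times a)\cup(\mathcal X\times x\times b)$$
is $\tau f+(1-\tau)g$, because $\mathcal X^2\times a$ and $\mathcal X^2\times b$ have zero overlap. Iteration and limits show that $\mathcal T$ is a convex cone on each space. Point masses are minors of any non-zero model, up to scaling. Thus $\Sigma$ is upward closed.

*One coordinate may be improved.* Let $f=U_s\in\mathcal T$ and $\gamma=1+s_c$. In a proper product of $f$ with itself, take the minor $g$ defined by $A_x=\{(x,c),(c,x)\}$. By (5),
$$g(A)=2\gamma f(A)-\Delta_f(A;c)^2.$$
Here $\Delta_f(A;c)$ equals $\gamma$ if $c\in A$, equals $1$ if $A=\{a,b\}$, and is zero otherwise. It follows that $\Delta_g(a;c)=\Delta_g(b;c)=0$, that $g(c)=\gamma^2$, and that the singleton masses are $2\gamma s_a$, $2\gamma s_b$ and $s_c^2$.

Apply Corollary 8 to the pair $ab$. Each pair then has mass $\gamma^2-s_c^2=1+2s_c$. After scaling, we find
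$$\big(\lambda(s_c)s_a,\ \lambda(s_c)s_b,\ \rho(s_c)s_c\big)\in\Sigma,\qquad \lambda(t)=\frac{2+2t}{1+2t},\quad\rho(t)=\frac{t}{1+2t}.\tag{6}$$

*A full round improves all coordinates.* Let $t$ be least such that $(t,t,t)\in\Sigma$, and suppose $t>0$. Put $t_1=t$, $t_{i+1}=\lambda(t_i)t_i$, $\lambda_i=\lambda(t_i)$ and $\rho_i=\rho(t_i)$. Applying (6) at $c$, then $b$, then $a$ gives
$$t\,(\lambda_1\lambda_2\rho_3,\ \lambda_1\rho_2\lambda_3,\ \rho_1\lambda_2\lambda_3)\in\Sigma.$$
Since $\rho/\lambda$ is increasing and $t_1\le t_2\le t_3$, the largest coordinate is the first, which equals $t_3^2/(1+2t_3)$.

Now $t_{i+1}=t_i+\rho(t_i)$, $t_2\le2t$, and $\rho(u)\le\sqrt{u/8}$. Hence
$$0\le t_3-t\le\sqrt{t/8}+\sqrt{t/4}<\sqrt t.$$
Squaring gives $t_3^2<t(1+2t_3)$. All three coordinates are thus below $t$. As $\Sigma$ is upward closed, this contradicts the choice of $t$. So $t=0$ and $U\in\mathcal T$. ∎

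## 6. Properties of theories containing $U$

In this section, $\mathcal T$ is any theory containing $U$. Properness is no longer needed. A *countable $\mathcal T$-model* is a function on the finite subsets of a finite or countable set, all of whose finite restrictions belong to $\mathcal T$.

### 6.1. Upper probabilities as dimensions

The next lemma is a version of the extension results of [2, 18]. We prove it in the form needed here.

**Lemma 10.** *Let $f$ be a countable $\mathcal T$-model. Its points can be mapped into a modular lattice $L$ with least element $0$ so that $f(A)=\dim\bigvee A$. Here $\dim:L\to[0,\infty)$ is strictly increasing, vanishes at $0$, and satisfies*
$$\dim(u\vee v)+\dim(u\wedge v)=\dim u+\dim v.\tag{7}$$

*Proof.* Let $\mathcal C$ be the closure, on each finite space, of the class of models of the form $f_0+\mu$, with $f_0\in\mathcal T$ and $\mu$ a signed additive function. It is closed under restriction. We claim that for $f\in\mathcal C$ and disjoint $S,T$, there is an extension $F\in\mathcal C$ by one point $z$ such that
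$$F(z\mid S)=F(z\mid T)=0,\qquad F(z)=\delta:=\Delta_f(S;T).\tag{8}$$

By compactness, it suffices to treat $f=f_0+\mu$. Disjointness gives $\delta=\Delta_{f_0}(S;T)$. Let $h\in\mathcal T$ be a product of $f_0$ and $U$. Put $K=(S\times a)\cup(T\times b)$ and $d(A)=\Delta_h(A\times c;K)$.

The function $d$ is non-decreasing. Since $K\cup(S\times c)\subseteq S*b$, equation (4) gives $d(\mathcal X)=d(S)$, and symmetrically $d(\mathcal X)=d(T)$. The sets $S\times\{a,c\}$, $S\times\{a,b\}$ and their union have the same value, while $\mathcal X\times a$ and $\mathcal X\times b$ have zero overlap. Hence
$$h(K)=f_0(S)+f_0(T),\qquad h(K\cup(S\times c))=f_0(S)+f_0(S\cup T),$$
so $d(S)=\delta$.

Extend $f$ by $F(A\cup z)=f(A)+\delta-d(A)$. This differs by an additive function from the minor of $h$ with $A_x=\{(x,c)\}$ and $A_z=K$, so it is submodular. For monotonicity, it suffices to check the increment of each point given all the others. This is zero for $z$. For $x\in\mathcal X$ it is $f(x\mid\mathcal X\setminus x)\ge0$, since $\mathcal X\setminus x$ contains $S$ or $T$. The claim follows.

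A diagonal subsequence extends the claim to countable sets whose finite restrictions lie in $\mathcal C$. Add a point successively for each pair of disjoint finite sets, and repeat this process countably many times. We obtain an extension, still written $f$, in which every such pair has a point satisfying (8).

Preorder the finite sets by $A\preceq B$ when $f(A\mid B)=0$, and identify equivalent sets. Joins are unions, and $f$ induces a strictly increasing function $\dim$. Given $S,T$, take $z$ for the pair $(S\setminus T,T)$ and put $Z=(S\cap T)\cup z$. Then $Z\preceq S,T$, and (8) and (1) give $\Delta_f(S;T\mid Z)=0$. Thus $f(Z)=f(S)+f(T)-f(S\cup T)$.

If $A\preceq S,T$, the inequality $\Delta_f(S;T\mid A\cup Z)\ge0$ gives $f(A\cup Z)\le f(Z)$, so $A\preceq Z$. Hence $Z$ is the meet and (7) holds. A lattice with a strictly increasing function satisfying (7) is modular [3, Ch. X]. ∎

### 6.2. Integer coordinates

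**Definition 7 (Network).** A *network* in a countable $\mathcal T$-model $f$ is a connected graph, with a point $e_v$ for each vertex and a point $\ell_{uv}$, called a *link*, for each edge, such that:

- (N1) every set of $k$ vertex points has value $k$;
- (N2) $f$ coincides with $U$ on each triple $\{e_u,e_v,\ell_{uv}\}$;
- (N3) every finite subgraph lies in a finite connected subgraph, with $k$ vertices say, whose set of links has value at most $k-1$.

For a four-cycle with edges $tu,vw,tv,uw$, a *square* is a point $q$ with $f(q)=1$ and $f(q\mid\ell_{tu}\ell_{vw})=f(q\mid\ell_{tv}\ell_{uw})=0$. Vertex points, links and squares are called *cells*. We attach to them the integer vectors
$$\delta_v,\qquad\delta_u-\delta_v,\qquad\delta_t-\delta_u-\delta_v+\delta_w,$$
where $(\delta_v)$ is the standard basis. For a set $\mathcal K$ of cells, $\langle\mathcal K\rangle$ denotes the group generated by their vectors.

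**Example 2 (The cube).** Let $h_1=U$, and let $h_{n+1}\in\mathcal T$ be a product of $h_n$ and $U$. Since $h_{n+1}(E\times a)=h_n(E)$, these define a countable $\mathcal T$-model on the sequences in $\{a,b,c\}$ that are eventually $a$.

Sequences without $c$ are the vertices of an infinite cube. Those with one $c$ are its links, and those with two are squares. Factorization gives (N1), (N2) and the conditions on squares. Finally, $\underline h_n(\{a,b\}^n)=1$, so the links of the $n$-cube have value at most $2^n-1$. This gives (N3).

**Lemma 11.** *Let $f,g$ be countable $\mathcal T$-models with networks. There is a countable $\mathcal T$-model $h$ with $h(A\times B)=f(A)g(B)$ that has a network on the Cartesian product of the two graphs. Its vertex points are the pairs of vertex points, and its links are the pairs formed by a link and a vertex point.*

*Proof.* Take products of increasing finite restrictions and a pointwise convergent subsequence. Factorization and (3) pass to the limit, and factorization gives (N1) and (N2).

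Take subgraphs as in (N3), with $k$ and $k'$ vertices and link sets $C,D$. Let $A,B$ consist of their links and vertex points. By (N1) and (N2), $f(A)=k$ and $g(B)=k'$. The links of the product subgraph lie in $(C\times B)\cup(A\times D)$, which has value at most $kk'-1$ by (3). ∎

The next proof uses von Neumann's frame method [19], in the categorical form introduced by Hutchinson [12]. See also Herrmann [11] for the arithmetic of frames.

**Proposition 12.** *Let $f$ be a countable $\mathcal T$-model with an infinite network.*

*(a) There is a non-negative isomorphism invariant $\kappa$ of finitely generated abelian groups, additive over direct sums, such that $\kappa(\mathbb Z)=1$ and $\kappa(\mathbb Z/dd')\le\kappa(\mathbb Z/d)+\kappa(\mathbb Z/d')$ for $d,d'\ge1$. For every finite set $\mathcal K$ of cells with vertices in a finite set $J$,*
$$f(\mathcal K)=|J|-\kappa(\mathbb Z^J/\langle\mathcal K\rangle).\tag{9}$$

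*(b) There are a ring $R$ and elements $\theta_{uv}(x)\in R$, defined whenever $f$ coincides with $U$ on $\{e_u,e_v,x\}$, with the following properties. Links receive $1$. If $\theta_{uv}(x)=\theta_{uv}(x')$, then $f(xx')=1$. If $u,v,w$ are distinct and $f(xyz)=2$, then $\theta_{uv}(x)\theta_{vw}(y)=\theta_{uw}(z)$ whenever all three are defined.*

*Proof.* Work in the lattice of Lemma 10, and write $e_I=\bigvee_{v\in I}e_v$ for finite vertex sets $I$.

*Step 1: links between all vertices.* Let $H$ be the join of the links of a subgraph as in (N3), with vertex set $N$. By (N2) and connectedness, $H\vee e_v=e_N$ for every $v\in N$. Hence $H_I=H\wedge e_I$ has dimension $|I|-1$ for every non-empty $I\subseteq N$. Enlarging the subgraph can only increase $H_I$, so $H_I$ does not depend on the subgraph.

Put $\ell_{uv}=H_{\{u,v\}}$ for all $u\ne v$. This agrees with the given links. Since $H_{\{u\}}=0$, we have $\ell_{uv}\vee e_u=e_{\{u,v\}}$. For distinct $u,v,w$, the join $\ell_{uv}\vee\ell_{vw}$ thus has dimension at least two, and so equals $H_{\{u,v,w\}}$. Therefore
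$$(\ell_{uv}\vee\ell_{vw})\wedge e_{\{u,w\}}=\ell_{uw}.\tag{10}$$

*Step 2: arrows.* For disjoint $I,J$, an *arrow* $I\to J$ is an element $\phi$ with $\dim\phi\le|I|$ and $\phi\vee e_J=e_{I\cup J}$. Equivalently, it is a complement of $e_J$ in $e_{I\cup J}$. It plays the role of the graph of a linear map. Equation (7) gives:

(∗) If $\omega:N\to J$ is an arrow and $I\subseteq N$, then its *restriction* $\omega\wedge e_{I\cup J}$ is an arrow $I\to J$, and is the only such arrow below $\omega$.

For $\phi:I\to J$ and $\psi:J\to K$ on pairwise disjoint sets, $\phi\vee\psi$ is an arrow $I\cup J\to K$. Define $\phi\psi$ as its restriction to $I$. Composition on four disjoint sets is associative by (∗), since both bracketings lie below the join of the three arrows.

*Step 3: a category.* A *placement* of a finite set is an injection into the vertex set. For disjoint placements $I,I'$ of the same set, let $\ell_{II'}$ be the join of the links between corresponding vertices. It is an arrow in both directions, and (10) gives $\ell_{II'}\ell_{I'I''}=\ell_{II''}$.

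Transport $\phi:I\to J$ to new disjoint placements $I',J'$ by forming $\ell_{I'I}\phi\,\ell_{JJ'}$. Transporting back returns $\phi$ by (∗), since $\ell_{I'I}\vee\phi\vee\ell_{JJ'}$ is also an arrow into $J$. By associativity, successive transports through disjoint placements agree with direct transport.

Call two arrows equivalent if they have the same transport to a pair of placements disjoint from theirs. The pair chosen is irrelevant, as any two choices can be compared through a third, fresh one. Each class has exactly one representative on each pair of disjoint placements.

Composition commutes with transport, because both results lie below
$$\ell_{I'I}\vee\ell_{J'J}\vee\phi\vee\psi\vee\ell_{KK'},$$
which is an arrow into $K'$. We obtain a category whose objects are finite sets and whose identities are the classes of the $\ell_{II'}$.

*Step 4: matrices.* The empty set is a zero object, and the zero arrow from $I$ is $e_I$. For disjoint $I_1,I_2$, restriction identifies arrows $I_1\cup I_2\to J$ with pairs of arrows $I_k\to J$, the inverse operation being the join. Up to transport, restriction is composition with $\ell_{I_k'I_k}$, viewed as an arrow into $I_1\cup I_2$. Disjoint union is therefore a coproduct.

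Now split the target as $J=J_1\cup J_2$. Let $\phi^1$ be the restriction to $I$ of the arrow $\phi\vee e_{J_2}:I\cup J_2\to J_1$, and define $\phi^2$ symmetrically. Then $\phi^1\vee e_{J_2}=\phi\vee e_{J_2}$. Up to transport, $\phi^1$ is the composite of $\phi$ with $\ell_{J_1J_1'}\vee e_{J_2}$.

Conversely, given arrows $\phi^k:I\to J_k$, put $u_1=\phi^1\vee e_{J_2}$ and $u_2=\phi^2\vee e_{J_1}$. By (7),
$$\dim(u_1\wedge u_2)=|I|,\qquad u_1\wedge e_J=e_{J_2},\qquad u_2\wedge e_J=e_{J_1}.$$
So $u_1\wedge u_2$ is an arrow $I\to J$. It has the prescribed components by (∗). Any other such arrow lies below it, hence equals it. Thus disjoint union is also a categorical product.

An injection followed by a projection is the identity for matching summands and zero otherwise. The category therefore has finite biproducts. In such a category, morphism sets are commutative monoids and composition is bilinear and given by matrix multiplication [16, §VIII.2]. Hence arrows are matrices over the endomorphism semiring $R$ of a singleton, with rows indexed by the source.

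To see that $R$ is a ring, let $\phi$ represent $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ from $I=\{i,i'\}$ to $J=\{j,j'\}$. We have $\phi\ge\ell_{i'j'}$ and $\phi\vee e_{j'}\ge\ell_{ij}$, so $\phi\vee e_I=e_{I\cup J}$. The same element is thus an arrow $\bar\phi:J\to I$. Both $\phi(\bar\phi\,\ell_{II'})$ and $\ell_{II'}$ lie below the arrow $\phi\vee\ell_{II'}$ into $I'$, so they coincide. Our matrix has a right inverse, whose upper right entry is an additive inverse of $1$.

Taking $\theta_{uv}(x)$ to be the class of the arrow $x:\{u\}\to\{v\}$ proves (b). Indeed, $f(xyz)=2$ gives $z\le x\vee y$, and (∗) applies.

*Step 5: images.* For $\phi:I\to J$, put $\operatorname{im}\phi=(\phi\vee e_I)\wedge e_J$. By modularity, it is the unique $u\le e_J$ with $e_I\vee u=e_I\vee\phi$. Hence the image of a matrix is the join of the images of its rows, and $\dim\operatorname{im}\phi=|I|-\dim(\phi\wedge e_I)$. For $\psi:J\to K$, we also have
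$$\operatorname{im}(\phi\psi)\le\operatorname{im}\psi,\qquad\dim\operatorname{im}(\phi\psi)\le\dim\operatorname{im}\phi.\tag{11}$$
The first inequality follows from $(e_{I\cup J}\vee\psi)\wedge e_K=\operatorname{im}\psi$, and the second from $\phi\wedge e_I\le\phi\psi$. In particular, the image does not depend on the placement of the source, and its dimension depends on neither placement.

For a subgroup $N\subseteq\mathbb Z^J$, let $[N]\le e_J$ be the image of an integer matrix whose rows generate $N$. By (11), this is well defined. It is unchanged when $J$ is enlarged, and $[N+N']=[N]\vee[N']$.

Again by (11), $\dim[N]$ is invariant under invertible integer column operations, and $r(d)=\dim[\mathbb Zd\delta_v]$ does not depend on $v$. We have $0\le r\le1$, $r(0)=0$ and $r(1)=1$. A diagonal matrix with entries $d_i$ has an image of dimension $\sum r(d_i)$. By the Smith normal form,
$$\kappa(\mathbb Z^J/N):=|J|-\dim[N]$$
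depends only on the isomorphism class of the quotient, is additive, and has $\kappa(\mathbb Z)=1$.

The group $\mathbb Z/dd'$ is presented by the rows $(d,1)$ and $(0,d')$. For their span $N$, we have $\dim([N]\vee e_2)=r(d)+1$ and $\dim([N]\wedge e_2)\ge r(d')$. Thus $\dim[N]\ge r(d)+r(d')$, which is the inequality in (a).

It remains to show that each cell equals $[\mathbb Zx]$, where $x$ is its vector. This is clear for vertices. Each cell vector is primitive, so $\dim[\mathbb Zx]=1$.

For a link, let $\phi:\{i\}\to\{u,v\}$ represent $(1,-1)$. The arrow $\psi=\ell_{uw}\vee\ell_{vw}$ represents the column $(1,1)^{\mathsf T}$. Their composite is the zero arrow $e_i$, so (∗) and (10) give
$$\operatorname{im}\phi\le(\phi\vee\psi)\wedge e_{\{u,v\}}=\psi\wedge e_{\{u,v\}}=\ell_{uv}.$$
Equality follows by dimension.

For a square, the two joins of opposite links have dimension two, and their join has dimension three. Their meet thus has dimension one. Both the square and $[\mathbb Zx]$ lie below it, so they are equal. This proves (9). ∎

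### 6.3. The characteristic of a theory

**Proposition 13.** *A theory containing $U$ contains $\mathcal L_p$ for exactly one $p$.*

*Proof.* *Existence.* Apply Proposition 12 to the cube. Let $G$ be a finitely generated abelian group with subgroups $(G_x)_{x\in\mathcal X}$. Choose a finite presentation whose generators include generators of each $G_x$, and a symbol $o$ with relation $o=0$. By naming partial sums, we may write all other relations as $z-y-y'+o=0$.

Assign distinct cube vertices to the generators. Assign vertex-disjoint squares, avoiding these vertices, to the four-term relations. Connect each corner to the vertex of the corresponding generator by a path whose interior vertices are new. Such a path always exists: flip a coordinate not used so far, travel, and flip it back.

Let $\mathcal K$ consist of the vertex $o$, the squares and the links of these paths, and let $J$ be the set of vertices used. The links identify each corner with its generator, so $\mathbb Z^J/\langle\mathcal K\rangle\cong G$. Let $A_x$ be the set of vertices assigned to the generators of $G_x$. By (9), the minor defined by these events and $C=\mathcal K$ is
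$$S\longmapsto\kappa(G)-\kappa\Big(G\Big/\sum_{x\in S}G_x\Big).\tag{12}$$

If $\kappa(\mathbb Z/p)>0$ for some prime $p$, take $G=\mathbb F_p^n$. Then (12) is a positive multiple of an arbitrary subspace model over $\mathbb F_p$. Otherwise, Proposition 12(a) shows that $\kappa$ vanishes on finite groups, so it is the rank. Taking $G=\mathbb Z^n$ gives every subspace model over $\mathbb Q$. Scaling and limits give $\mathcal L_p\subseteq\mathcal T$ in the first case and $\mathcal L_0\subseteq\mathcal T$ in the second.

*Uniqueness.* Suppose $\mathcal L_p,\mathcal L_q\subseteq\mathcal T$, with $p$ prime and $q\ne p$. Reading the cell vectors of the cube over $\mathbb F_p$ and over $\mathbb F_q$ gives two countable $\mathcal T$-models with networks. Lemma 11 places copies of both in one network, to which Proposition 12 attaches one function $\kappa$.

Choose $\mathcal K$ presenting $\mathbb Z/p$. In the first copy, (9) gives $\kappa(\mathbb Z/p)=\dim_{\mathbb F_p}(\mathbb Z/p\otimes\mathbb F_p)=1$. In the second, it gives $\kappa(\mathbb Z/p)=\dim_{\mathbb F_q}(\mathbb Z/p\otimes\mathbb F_q)=0$, a contradiction. ∎

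### 6.4. Undecidability

We use Kharlampovich's theorem [13]: *there is a finitely presented solvable group $G$ with an undecidable word problem.* Being solvable, $G$ is amenable. It therefore has non-empty finite subsets $F_n$ with $|F_ng\mathbin\triangle F_n|/|F_n|\to0$ for every $g\in G$. The idea of encoding this group in a Dowling configuration is taken from Kühne and Yashfe [14].

**Proposition 14.** *Statements 3 and 4 of Theorem 2 hold for every theory containing $U$.*

*Proof.* Present $G$ as a monoid, with finitely many letters and relations $r=1$, including those for inverse letters. Given a non-empty word $w$, let $\Omega$ consist of the letters and of all prefixes of $w$ and of the relators, including the empty word $1$. Let $\mathcal R$ consist of the triples

- $(s,x,sx)$, where $x$ is a letter and $sx\in\Omega$;
- $(r,1,1)$ for each relator $r$;
- $(s,1,s)$ and $(1,s,s)$ for each $s\in\Omega$.

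Every $(s,t,u)\in\mathcal R$ satisfies $st=u$ in $G$. Conversely, a map $\theta$ from $\Omega$ to a monoid, with $\theta(1)=1$ and $\theta(s)\theta(t)=\theta(u)$ on $\mathcal R$, induces a homomorphism from $G$ sending $w$ to $\theta(w)$.

Let $\mathcal X_w$ have points $e_1,e_2,e_3$ and $s_{ij}$, for $s\in\Omega$ and $1\le i<j\le3$. Make the following assessments:

- $f(\mathcal X_w)=f(e_1e_2e_3)=3$;
- $f$ coincides with $U$ on every $\{e_i,e_j,s_{ij}\}$;
- $f(\{s_{12},t_{23},u_{13}\})=2$ for every $(s,t,u)\in\mathcal R$.

They can be computed from $w$. Put $B_w=\{w_{12},1_{12}\}$.

*If $w=1$ in $G$, every $f\in\mathcal T$ satisfying the assessments has $f(B_w)=1$.* The points $e_i$ and $1_{ij}$ form a finite network. Applying Lemma 11 with the cube embeds $f$ in a model with an infinite network extending this one. By Proposition 12(b), the triples $(s,1,s)$ and $(1,s,s)$ show that $\theta_{ij}(s_{ij})$ does not depend on $ij$. This common value defines a map $\theta$ as above. Hence $\theta(w)=1$, and $f(B_w)=1$.

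*For every $w$, some rational-valued $f_w\in\mathcal T$ satisfies the assessments, with $f_w(B_w)\ge3/2$ if $w\ne1$ in $G$.* Take $p$ from Proposition 13, and the vector space over $\mathbb F_p$ with basis $\{1,2,3\}\times F_n$. Attach to $e_i$ the span of $\{i\}\times F_n$. Attach to $s_{ij}$ the span of the differences $(i,g)-(j,gs)$ with $g,gs\in F_n$.

For $A\subseteq\mathcal X_w$, form a graph $\Gamma_A$ on $\{1,2,3\}\times G$ by joining $(i,g)$ to $(j,gs)$ whenever $s_{ij}\in A$. Mark $(i,g)$ when $e_i\in A$. The codimension of the subspace attached to $A$ is the number of components without a marked vertex in the subgraph induced on $\{1,2,3\}\times F_n$.

Count these components by giving each of their vertices the reciprocal of its component size, and giving all other vertices weight zero. Let $\omega_i(A)$ be the corresponding weight of $(i,g)$ in $\Gamma_A$, with $1/\infty=0$. It does not depend on $g$, by left translation.

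For fixed $k$, all but $o(|F_n|)$ vertices of the induced subgraph have their whole $\Gamma_A$-ball of radius $k$ inside it. For large $k$, the weight of such a vertex $(i,g)$ is within $1/k$ of $\omega_i(A)$. The subspace models, divided by $|F_n|$, therefore converge to the rational-valued model
$$f_w(A)=3-\omega_1(A)-\omega_2(A)-\omega_3(A),$$
which belongs to $\mathcal L_p\subseteq\mathcal T$.

The first two kinds of assessments follow directly from this formula. For the third, all components are triangles, so the value is $2$. Finally, $f_w(B_w)=2-1/\operatorname{ord}(w)$, which is at least $3/2$ when $w\ne1$.

*Conclusion.* If the rational members of $\mathcal T$ could be enumerated, we could search for one satisfying the assessments with $f(B_w)>1$. The search would stop exactly when $w\ne1$. Since the trivial words of a finitely presented group can be enumerated, this would solve the word problem. This proves statement 3.

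After division by $3$, the largest admissible value of $\overline P(B_w)$ is $1/3$ if $w=1$ and at least $1/2$ otherwise. An error below $1/12$ would distinguish these cases. This proves statement 4. ∎

## 7. An illustrative example

Suppose that independent components have three possible states $a,b,c$, none with probability above $1/2$. Represent the states by the lines spanned by $(1,0)$, $(0,1)$ and $(1,-1)$ in $\mathbb F_p^2$. The upper probability of an event concerning $n$ components is the dimension spanned by the corresponding tensors, divided by $2^n$.

For two components, the tensors $aa,bb,cc$ are linearly independent. Agreement therefore has upper probability $3/4$, in place of the incoherent value $1$ of Example 1. Strong independence gives $1/2$.

For three components, consider the event that one is in state $a$ and the other two agree:
$$E=\{aaa,abb,bab,bba,acc,cac,cca\}.$$
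The first four tensors are basis vectors. Modulo these, and up to sign, the last three are
$$aba+aab,\qquad baa+aab,\qquad baa+aba.$$
They are independent unless $p=2$, when they span a plane. Thus $\overline P(E)=3/4$ in characteristic $2$ and $7/8$ in every other characteristic. Both are conservative with respect to the strong-independence value $1/2$. The characteristic already affects an inference on three ternary variables with identical marginals.

## 8. Conclusions

We have studied classes of 2-monotone lower probabilities that are closed under minors and limits and that extend random set independence on binary questions.

On the positive side, such classes exist beyond belief functions, and they can contain all probability intervals. Every one of them that allows a negative mass contains all subspace models of a unique characteristic. Its upper probabilities are dimensions in a modular lattice, and its negative masses record the failure of inclusion–exclusion for these dimensions. Given subspace representations, joint bounds are computed by linear algebra, although they may depend on the representations chosen.

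On the negative side, no such class can be recognized by an algorithm. Within this setting, complete monotonicity is forced by the wish to have both independence and a membership test.

The binary agreement condition (5) is assumed only in Section 5. We do not know whether Proposition 9 holds without it. By Section 6, any decidable theory beyond belief functions would have to give up both this condition and the pari-mutuel model $U$.
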